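\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,natbib,hyperref}

\newcommand{\real}{\mathbb R}
\newcommand{\keywords}[1]{\textbf{\small{Keywords:}} #1}
\def\Cov{\mathrm{Cov}}
\def\E{\mathrm{E}}
\def\Prob{\mathrm{P}}
\def\P{\mathbb{P}}
\def\bbeta{\bm{\beta}}
\def\bgamma{\bm{\gamma}}
\def\X{\bm{X}}
\def\Z{\bm{Z}}
\def\A{\mathcal{A}}
\def\I{\mathcal{I}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem*{condF}{Condition F}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of Selection Consistency for Reluctant Interaction Modeling in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression with thousands of predictors has millions of pairwise interactions, so it is useful to screen them before fitting a joint model. The \texttt{sprinter} algorithm of Lu and Yu does this in generalized linear models (GLMs) by fitting one coefficient per interaction on top of a main effects fit. The existing proof of its selection consistency uses symmetrization, contraction, and a concentration inequality for empirical processes. We obtain the same probability bounds from convexity, the Cauchy--Schwarz inequality, and Markov's inequality. The proof checks the sign of the score at two fixed points, and it needs no estimate of truncation bias. It also gives a better exponent. The original proof uses three assumptions that are missing from the printed theorem. We state them, weaken two of them, and show by example that the theorem fails if any one is deleted.
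\end{abstract}

\keywords{\small{interaction screening, generalized linear models, monotone score, exponential inequalities}}

\section{Introduction}

The number of pairwise interactions among $p$ predictors is of order $p^2$, which makes joint fitting expensive. The reluctance principle of \citet{yu2019} is to fit the main effects first and retain only those interactions that improve the fit. \citet{lu2024} extend this principle to GLMs. Their main result (Theorem 3 in their paper) says that, with high probability, the resulting algorithm estimates all screening coefficients accurately and retains every sufficiently strong pure interaction.

Three lines of earlier work bear on how such a result can be proved:
\begin{itemize}
\item Empirical process arguments: \citet{fan2010}, \citet{barut2016}, and \citet{lu2024} bound a screening estimator by controlling the likelihood over a neighborhood of its target.
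\item Score based screening: \citet{zhao2014} obtain a simpler theory by ranking score statistics in place of fitted coefficients. This changes the algorithm.
\item Monotone estimating equations: a scalar M-estimator can be located from the sign of its score at two points. This device goes back at least to \citet{huber1964}. \citet{catoni2012} and \citet{ferger2023} use it to obtain exponential bounds.
\end{itemize}
The original proof, the only one known to us, belongs to the first group. Its length has two sources:
\begin{enumerate}
\item It bounds a supremum of likelihood differences. This takes a localization argument, a second-order comparison of two offsets, symmetrization, the contraction theorem \citep{ledoux1991}, and the inequality of \citet{massart2000}.
\item It truncates the loss, and must then bound the resulting bias through tail integrals and an assumption made for this purpose.
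\end{enumerate}

We remove both. The sign device replaces the supremum by two ordinary averages. The truncation is absorbed by the inequality
\begin{align}
 e^{-x}\,\mathbf 1\{x\ge -1\}\le 1-x+x^2, \qquad x\in\real,
 \label{eq:key}
\end{align}
which holds because $e^y\le 1+y+y^2$ for $y\le1$ and the right side is always positive. There is no indicator on the right, so only untruncated moments appear. Neither idea is new. The closest argument is Section 2 of \citet{catoni2012}, which combines the sign device with a quadratic bound on an exponential moment to estimate a mean. Truncating on one side before taking exponential moments is the method of \citet{fuk1971}. Our contribution is to show that these ideas suffice for the whole theorem, including the error in the main effects fit. The paper is arranged as follows:
\begin{enumerate}
\item Section \ref{sec:setup} recalls the algorithm and its target.
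\item Section \ref{sec:consistency} states the theorem. The complete proof, which invokes no result from the works above, is in Appendix \ref{app:main}.
\item Section \ref{sec:printed} compares our hypotheses with the printed ones. The supporting counterexamples are in Appendix \ref{app:examples} and play no part in the proof.
\end{enumerate}

\section{The \texttt{sprinter} algorithm in GLMs}\label{sec:setup}

The definitions and the numbering of Conditions \ref{c:unique}--\ref{c:curv} follow \citet{lu2024}. The main effects $\X\in\real^p$ have mean zero and unit variances, and $\Z\in\real^q$ lists the products $X_kX_l$ for $k\le l$. Given $\X$, the response has density
\[
 \exp\{Y\theta-b(\theta)+c_0(\X;Y)\},\qquad \theta=\X^T\bbeta^\ast+\Z^T\bgamma^\ast .
\]
The loss is $\ell(u,y)=b(u)-uy$, and $\P_n$ denotes the average over $n$ independent copies of $(\X,Y)$. The model may change with $n$. Constants do not depend on $n$ or on $j\in[q]=\{1,\dots,q\}$.

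\subsection{The screening rule}

Step 1 of the algorithm computes a main effects fit $\hat\bbeta$ by minimizing $\P_n\ell(\X^T\bbeta,Y)$ plus a penalty chosen by the user. Steps 2 and 3 compute
\[
 \hat\gamma_j=\arg\min_{\gamma\in\real}\P_n\ell(\X^T\hat\bbeta+Z_j\gamma,Y),
 \qquad
 \hat\I_\eta=\{j\in[q]:|\hat\gamma_j|>\eta\}.
\]
In our probability bounds, the absence of a unique minimizer counts as a failure. The population counterparts are
\[
 \bbeta^M=\arg\min_{\bbeta}\E\,\ell(\X^T\bbeta,Y),\qquad
 \gamma_j^M=\arg\min_\gamma L_j(\gamma),
\]
where $L_j(\gamma)=\E\,\ell(\X^T\bbeta^M+Z_j\gamma,Y)$.

\begin{condition}\label{c:unique}
The population minimizers exist and are unique, and $\max_j|\gamma_j^M|\le B$ for a constant $B>0$.
\end{condition}

\subsection{Pure interactions}

The target of the screening is $\A(\kappa)=\{j:|\Cov_L(Y,Z_j|\X)|\ge n^{-\kappa}\}$, where $\kappa>0$ and
\begin{align}
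 \Cov_L(Y,Z_j|\X)=\E\left[\left\{Z_j-\Cov(Z_j,\X)\Cov(\X)^{-1}\X\right\}\left\{Y-b'(\X^T\bbeta^M)\right\}\right].
 \label{eq:cov}
\end{align}
The next condition links this covariance to $\gamma_j^M$.

\begin{condition}\label{c:m}
There is a constant $c>0$ with $c\,\E[m_jZ_j^2]\le1$ for all $j$, where
\[
 m_j=\frac{b'(\X^T\bbeta^M+Z_j\gamma_j^M)-b'(\X^T\bbeta^M)}{Z_j\gamma_j^M}
 \qquad(\text{with } 0/0=0).
\]
\end{condition}

\section{Theoretical analysis}

\subsection{Selection consistency}\label{sec:consistency}

\begin{condition}\label{c:tail}
There are positive constants $r_0,r_1,s_0,s_1,\alpha$ such that $\Prob(|X_k|>t)\le r_1\exp(-r_0t^\alpha)$ for all $k$ and $t>0$, and
\[
 \E e^{b(\theta+s_0)-b(\theta)}+\E e^{b(\theta-s_0)-b(\theta)}\le s_1 .
\]
\end{condition}

\begin{condition}\label{c:smooth}
The derivative $b'$ is Lipschitz with constant $\tau$.
\end{condition}

\begin{condition}\label{c:lip}
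We have $b''>0$. For a truncation level $K_n\ge1$, put
\[
 K_n^\ast=r_0K_n^\alpha/s_0,\qquad k_n=b'(B(K_n+1))+K_n^\ast .
\]
Whenever $|a_0|\le B$, $|z|\le K_n$ and $|y|\le K_n^\ast$, the map $\gamma\mapsto\ell(a_0+z\gamma,y)$ is $k_n|z|$-Lipschitz on $[-B,B]$.
\end{condition}

\begin{condition}\label{c:curv}
There are a constant $V>0$ and radii $b_n$ with $\inf_n n^\kappa b_n>0$ such that $L_j(\gamma)-L_j(\gamma_j^M)\ge V(\gamma-\gamma_j^M)^2$ for all $j$ and $|\gamma-\gamma_j^M|\le b_n$.
\end{condition}

The original Condition \ref{c:lip} also requires a tail integral of $b$ to be $o(n^{-1})$. We do not need this. Our last condition describes the Step 1 fit, whose accuracy is measured by an exponent $\rho\le1/2$.

\begin{condF}
There are a constant $D>0$ and a nonrandom vector $\tilde\bbeta$ such that the offset $a=\X^T\tilde\bbeta$ satisfies
\begin{enumerate}
\item[(1)] $\E[(a-\X^T\bbeta^M)^2]\le D^2n^{-2\rho}$;
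\item[(2)] $\P_n|\X^T\hat\bbeta-a|\le Dn^{-\rho}$;
\item[(3)] $\E e^{H/D}\le2$, where $H=\sup_{u\in\real}|b'(a+u)-b'(u)|$.
\end{enumerate}
\end{condF}

The case analyzed by \citet{lu2024} is $\tilde\bbeta=\hat\bbeta$ with $|a|\le B$ (see Section \ref{sec:printed}). There, part (1) is their assumption on prediction error, part (2) is trivial, and part (3) follows from $H\le\tau|a|$. Part (3) also holds for uniformly sub-exponential offsets, and for every offset in logistic regression, where $H\le1$. The choice $\tilde\bbeta=\bbeta^M$ covers a fit computed from the screening sample itself: part (1) is then trivial and part (2) is a bound on the in-sample prediction error.

The plan of the proof is as follows. Let $\delta$ be of order $n^{-\kappa}$. By Condition \ref{c:curv}, the population score is at least $V\delta$ at $\gamma_j^M+\delta$ and at most $-V\delta$ at $\gamma_j^M-\delta$. The Step 1 error changes these values by $o(\delta)$. By \eqref{eq:key}, sampling error is unlikely to reverse either sign, and so $\hat\gamma_j$ lies between the two points. To state the result, write
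\[
 R_n=K_n^{-2}\min\left\{k_n^{-2}n^{1-2\kappa},\,n^{2\rho-2\kappa}\right\},\qquad
 \pi_n=s_1\exp(-r_0K_n^\alpha)+2r_1\exp(-r_0K_n^{\alpha/2}).
\]

\begin{thm}[Selection consistency]\label{thm:main}
Assume Conditions \ref{c:unique}, \ref{c:tail}--\ref{c:curv} and F, and $\E[X_k^4]\le4$ for all $k$. Let $0<\kappa<\rho$ and $R_n\to\infty$.
\begin{enumerate}
\item[S1.] For every constant $c_1>0$ there is a constant $c_2>0$ such that
\[
 \Prob\left[\max_{j\in[q]}|\hat\gamma_j-\gamma_j^M|\ge c_1n^{-\kappa}\right]\le q\exp(-c_2R_n)+nq\,\pi_n .
\]
\item[S2.] Assume also Condition \ref{c:m}, and let $\eta=c_3n^{-\kappa}$ with $c_3\le c/2$. Then, for a constant $c_2>0$,
\[
 \Prob\left[\A(\kappa)\subseteq\hat\I_\eta\right]\ge1-|\A(\kappa)|\exp(-c_2R_n)-n|\A(\kappa)|\,\pi_n .
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}
Condition F(2) enters only in a deterministic step. If it fails with probability $\epsilon_n$, both bounds therefore hold with a single additional error $\epsilon_n$. If $\hat\bbeta$ comes from an independent sample, the theorem applies conditionally on that sample with $\tilde\bbeta=\hat\bbeta$.
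\end{remark}

The proof passes through the sharper bound \eqref{eq:sharp}, which does not need $R_n\to\infty$ when $\tilde\bbeta=\hat\bbeta$. In that case, consider the linear model with $\alpha=2$, where $k_n\asymp K_n^2$. Taking $K_n=n^{(1-\kappa)/4}$ in \eqref{eq:sharp} shows that the probability in S1 tends to zero when
\[
 \log q=o\left(n^{\min\{1-2\kappa,\ (1-\kappa)/4\}}\right).
\]
The corresponding range in \citet{lu2024} is $\log q=o(n^{(1-2\kappa)/7})$.

\subsection{Comparison with the printed statement}\label{sec:printed}

The conclusions and the growth condition of Theorem \ref{thm:main} are exactly those of Theorem 3 in \citet{lu2024}. That theorem lists Conditions \ref{c:tail}--\ref{c:lip} and the fourth moment bound, with Condition \ref{c:unique} and
\begin{align}
 \E\left[\{\X^T(\hat\bbeta-\bbeta^M)\}^2\right]=\Theta(n^{-2\rho})
 \label{eq:rho}
\end{align}
as standing assumptions. Its proof uses three more:
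\begin{enumerate}
\item The fit $\hat\bbeta$ is held fixed. Their Lemma 4 treats summands that contain $\hat\bbeta$ as independent, and the expectation in \eqref{eq:rho} is taken over a new $\X$.
\item The offset satisfies $|\X^T\hat\bbeta|\le B$. The same lemma applies Condition \ref{c:lip} with $a_0=\X^T\hat\bbeta$.
\item Condition \ref{c:curv} holds. It is a hypothesis of their Appendix A.3, from which the theorem is deduced. They leave $b_n$ unspecified and apply the condition at distances of order $n^{-\kappa}$.
\end{enumerate}
The first two, with \eqref{eq:rho}, imply Condition F. Hence Theorem \ref{thm:main} covers every case that the original argument covers. We do not prove the printed statement with these assumptions omitted, because it is then false.

\begin{prop}\label{prop:needed}
Statement S1 becomes false if any one of Condition F(2), Condition F(3) and Condition \ref{c:curv} is deleted from Theorem \ref{thm:main}. In each case there is a counterexample that satisfies all the printed hypotheses of Theorem 3 in \citet{lu2024}. In the first case S2 fails as well.
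\end{prop}
\begin{proof}
See Appendix \ref{app:examples}.
\end{proof}

\section{Conclusion}

The \texttt{sprinter} algorithm is fast because each interaction is assessed through a scalar convex problem. The same feature allows an elementary analysis: two values of the score locate the estimator, and one exponential moment controls each value. The argument treats the accuracy of Step 1 as an input, as the original does. We have not revisited the separate bound of \citet{lu2024} on the size of $\hat\I_\eta$.

\newpage
\appendix
\section*{Appendices}
Appendix \ref{app:main} proves the theorem, and Appendix \ref{app:examples} gives the counterexamples.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Since $\E[e^{sY}|\X]=e^{b(\theta+s)-b(\theta)}$, Condition \ref{c:tail} says that $\E[e^{s_0Y}+e^{-s_0Y}]\le s_1$. In particular, $s_1\ge2$ and $\E e^{s_0|Y|}\le s_1$. All moments of $\X$ and $Y$ are finite and $b'$ is Lipschitz, so the population losses can be differentiated under the expectation. Differentiating in Condition \ref{c:lip} with $a_0=0$, $z=K_n$ and $y=\pm K_n^\ast$ gives
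\begin{align}
 |b'(u)|+K_n^\ast\le k_n\qquad\text{for }|u|\le BK_n .
 \label{eq:kn}
\end{align}

\subsection{Proof of statement S1}

Fix $j$ and drop it from the notation. All bounds below are uniform in $j$. Put $\delta=c_1n^{-\kappa}$ and $\mu=V\delta/4$. Lowering $c_1$ only enlarges the event to be bounded, so we may assume $\delta\le\min\{1,b_n\}$. For $\sigma=\pm1$, define the signed score
\[
 W_\sigma=\sigma Z\left\{b'\left(a+Z(\gamma^M+\sigma\delta)\right)-Y\right\}.
\]

\paragraph{The mean of the score.}
Convexity of $L$ and Condition \ref{c:curv} give
\[
 \sigma L'(\gamma^M+\sigma\delta)\ge\frac{L(\gamma^M+\sigma\delta)-L(\gamma^M)}{\delta}\ge4\mu .
\]
The left side differs from $\E W_\sigma$ by at most $\tau\E|Z(a-\X^T\bbeta^M)|\le2\tau Dn^{-\rho}$, by the Cauchy--Schwarz inequality, $\E Z^2\le4$ and F(1). As $\kappa<\rho$, we have $\E W_\sigma\ge3\mu$ for large $n$.

\paragraph{The size of the score.}
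Let $U=|Y|+H$, so that $|b'(a+u)-Y|\le|b'(u)|+U$ for all $u$. With $A=1+s_0D$, convexity of the exponential and F(3) give
\[
 \E e^{s_0U/A}\le A^{-1}\E e^{s_0|Y|}+(1-A^{-1})\E e^{H/D}\le s_1 .
\]
Thus $U$, like $Z$, has a bounded fourth moment. Since $|W_\sigma|\le|Z|\{|b'(0)|+\tau(B+1)|Z|+U\}$, we have $\E W_\sigma^2\le M$ for a constant $M$.

Let $G=\{U\le AK_n^\ast,\ |Z|\le K_n\}$. Markov's inequality gives $\Prob(U>AK_n^\ast)\le s_1\exp(-r_0K_n^\alpha)$, and $|Z|>K_n$ forces one of the two factors of $Z$ to exceed $K_n^{1/2}$ in absolute value. Hence $\Prob(G^c)\le\pi_n$. On $G$, monotonicity of $b'$ and \eqref{eq:kn} give
\[
 W_\sigma\ge\sigma Z\{b'(a+Z\gamma^M)-Y\}\ge-K_n\{|b'(Z\gamma^M)|+AK_n^\ast\}\ge-AK_nk_n .
\]

\paragraph{The exponential moment.}
Let $G_n$ be the event that all $n$ observations satisfy $G$, and let $\lambda=\min\{\mu/M,\ (AK_nk_n)^{-1}\}$. Then $\lambda W_\sigma\ge-1$ on $G$, so \eqref{eq:key} yields
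\[
 \E\left[e^{-\lambda W_\sigma}\mathbf 1_G\right]\le1-\lambda\E W_\sigma+\lambda^2\E W_\sigma^2\le1-2\lambda\mu\le e^{-2\lambda\mu}.
\]
The $n$ copies of $(W_\sigma,\mathbf 1_G)$ are independent because $\tilde\bbeta$ is nonrandom. By Markov's inequality,
\begin{align}
 \Prob\left(\{\P_nW_\sigma\le\mu\}\cap G_n\right)\le e^{n\lambda\mu}\left(\E\left[e^{-\lambda W_\sigma}\mathbf 1_G\right]\right)^n\le e^{-n\lambda\mu}.
 \label{eq:chernoff}
\end{align}

\paragraph{The two signs.}
Suppose that $G_n$ occurs and that $\P_nW_\sigma>\mu$ for both signs. By F(2), replacing $a$ with $\X^T\hat\bbeta$ changes $\P_nW_\sigma$ by at most $\tau K_nDn^{-\rho}$. This is at most $\mu$ for large $n$, since $K_nn^{\kappa-\rho}\le R_n^{-1/2}\to0$. (If $\tilde\bbeta=\hat\bbeta$, there is no change.) So the derivative of $\gamma\mapsto\P_n\ell(\X^T\hat\bbeta+Z\gamma,Y)$ is negative at $\gamma^M-\delta$ and positive at $\gamma^M+\delta$. Some observed $Z$ is then nonzero, so this function is strictly convex, and its unique minimizer $\hat\gamma$ lies strictly between the two points.

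Now \eqref{eq:chernoff} and $\Prob(G_n^c)\le n\pi_n$ give, for a constant $c_4>0$ and all large $n$,
\begin{align}
 \Prob\left(|\hat\gamma-\gamma^M|\ge\delta\right)\le2\exp\left(-c_4\min\left\{n^{1-2\kappa},\ \frac{n^{1-\kappa}}{K_nk_n}\right\}\right)+n\pi_n .
 \label{eq:sharp}
\end{align}
Since $K_nk_n\ge r_0/s_0$ by \eqref{eq:kn}, the minimum is at least a constant times $n^{1-2\kappa}/(K_nk_n)^2\ge R_n$. As $R_n\to\infty$, the factor $2$ can be absorbed, and
\begin{align}
 \Prob\left(|\hat\gamma_j-\gamma_j^M|\ge c_1n^{-\kappa}\right)\le\exp(-c_2R_n)+n\pi_n .
 \label{eq:single}
\end{align}
To cover the finitely many remaining $n$, decrease $c_2$ until the right side is at least one for each of them, which is possible as $\pi_n>0$. Summing over $j\in[q]$ proves S1.

\subsection{Proof of statement S2}

This deduction follows \citet{lu2024}. The first-order conditions for $\bbeta^M$ and $\gamma_j^M$ are
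\[
 \E[\X\{Y-b'(\X^T\bbeta^M)\}]=\bm0,\qquad \E[Z_jY]=\E[Z_jb'(\X^T\bbeta^M+Z_j\gamma_j^M)].
\]
Substituting them in turn into \eqref{eq:cov} gives
\[
 \Cov_L(Y,Z_j|\X)=\E[Z_j\{Y-b'(\X^T\bbeta^M)\}]=\gamma_j^M\,\E[m_jZ_j^2].
\]
As $m_j\ge0$, Condition \ref{c:m} yields $|\gamma_j^M|\ge cn^{-\kappa}$ for $j\in\A(\kappa)$. For such $j$, the inequality $|\hat\gamma_j-\gamma_j^M|<cn^{-\kappa}/2$ implies $|\hat\gamma_j|>cn^{-\kappa}/2\ge\eta$. Summing \eqref{eq:single} over $j\in\A(\kappa)$ with $c_1=c/2$ proves S2. \qed

\section{Proof of Proposition \ref{prop:needed}}\label{app:examples}

In all three examples $b(u)=u^2/2$ and $Y=Z+\varepsilon$, where $Z=X_1X_2$ and $\varepsilon\sim N(0,1)$ is independent of $\X$. The vector $\X$ has the same law as $-\X$ and has identity covariance, with $|X_k|\le\sqrt2$ and $|Z|\le1$. Each $Z_j$ is nonzero and orthogonal to $\X$, so the population minimizers are unique and $\bbeta^M=\bm0$. In each example $|\gamma_j^M|\le1$ for all $j$. We write $\hat\gamma$ and $\gamma^M=1$ for the coefficients of $Z$.

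Take $\kappa=1/4$, $\rho=1/2$ and $K_n=2+\log^2n$. Conditions \ref{c:unique}--\ref{c:lip} hold with $B=\alpha=2$, $\tau=r_0=s_0=1$, $r_1=e^2$, $s_1=2e^{3/2}$ and $c=1/4$. The tail integral in the original Condition \ref{c:lip} vanishes because $|Z_j|\le K_n$. Each example has $\|\hat\bbeta\|_2^2=1/n$, which gives \eqref{eq:rho}. Finally, $R_n\asymp n^{1/2}/\log^{12}n$ and $q$ is at most polynomial in $n$. The failure probabilities claimed in S1 and S2 therefore decay faster than every power of $n$.

In the first two examples, $p$ is the power of two in $[n^5,2n^5)$, and $\X$ is uniform on $\{\pm\bm h_1,\dots,\pm\bm h_p\}$, where the $\bm h_k\in\{\pm1\}^p$ are the orthogonal rows of a Hadamard matrix. Then $Z_j^2=1$, and Condition \ref{c:curv} holds with $V=1/2$.

\paragraph{Without F(2).}
Let the penalty be zero on the sphere $\|\bbeta\|_2^2=1/n$ and infinite elsewhere. Parts (1) and (3) of Condition F hold with $\tilde\bbeta=\bm0$. With probability at least $1-n^2/p$, the observed vectors $\X^{(1)},\dots,\X^{(n)}$ are orthogonal. The vector $p^{-1}\sum_iY^{(i)}\X^{(i)}$ then interpolates the responses and has squared norm $p^{-1}\sum_i(Y^{(i)})^2$. By Markov's inequality, this quantity exceeds $1/n$ with probability at most $2n^2/p$. When it does not, adding a vector orthogonal to all the $\X^{(i)}$ gives an interpolant on the sphere. So, with probability tending to one, every Step 1 minimizer has zero residuals and all $\hat\gamma_j$ are zero. Since $\gamma^M=\Cov_L(Y,Z|\X)=1$, both S1 and S2 fail.

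\paragraph{Without F(3).}
Let the penalty force $\hat\bbeta=\tilde\bbeta=(np)^{-1/2}\bm h_1$, so that parts (1) and (2) hold. The offset $a$ has absolute value $\sqrt{p/n}\ge n^2$ at $\pm\bm h_1$ and is zero elsewhere, and $\hat\gamma-1=\P_n[Z(\varepsilon-a)]$. With probability at least $1/(2p)$, the first observation and no other lies in $\{\pm\bm h_1\}$. Given any such design, $\hat\gamma-1$ is normal with a mean of absolute value at least $n$. Hence $\Prob(|\hat\gamma-1|\ge n)\ge1/(4p)\ge n^{-5}/8$, contradicting S1.

\paragraph{Without Condition \ref{c:curv}.}
Let $p=2$, $u=1/n$ and $v=\sqrt{2-u^2}$. Let $\X$ be uniform on the points $(\pm u,\pm v)$ and $(\pm v,\pm u)$, and let the penalty force $\hat\bbeta=\tilde\bbeta=(n^{-1/2},0)^T$. Condition F holds. Given the design, $\hat\gamma$ is normal with variance $1/(nu^2v^2)\ge n/2$. Hence $\Prob(|\hat\gamma-1|\ge1)\to1$, contradicting S1. \qed

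\end{document}
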